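# Tight Loss Bounds and an Entropy Threshold for Learning the Kernel Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online regression with square loss and bounded outcomes when the kernel is known only to lie in a given class of kernels bounded by one. Suppose the class has uniform metric entropy $O(\delta^{-p})$ at scale $\delta$, and some function of norm at most one in one of its Hilbert spaces fits the data exactly. For $0<p<1$ we prove that the minimax loss over $\ell$ trials, for the worst such class, is $(1+o(1))\ln\ln\ell/\ln(2/p)$. Herbster's K-LMS-NET algorithm can incur loss $\Omega(\ell^{p/(p+2)})$ under the same assumptions. For $p>1$ the minimax loss is $\Theta(\ell^{1-1/p})$. The first result is a case of a general law, which gives the leading constant for every regular entropy bound of exponent below one and allows noisy data. The lower bound comes from a single parameterized kernel built from tensor products. The upper bound comes from a multilayer network of LMS units, for which we claim no running-time guarantee.

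## 1 Introduction

We determine how well an online algorithm can predict relative to a union of kernel spaces, given only the metric entropy of the set of kernels. On trial $t=1,\ldots,\ell$ the algorithm sees a pattern $x_t$, predicts $\hat y_t$, and is charged $(y_t-\hat y_t)^2$ once the outcome $y_t\in[-1,1]$ is revealed. No statistical assumption is made. Suppose a function of norm at most $H$ in the space of a *known* kernel, bounded by one, has total loss at most $L$. Then the tuned LMS algorithm [4] has loss at most
$$(\sqrt L+H)^2, \tag{1}$$
however long the sequence is.

Herbster's K-LMS-NET [10] handles an unknown kernel from a family $k_\alpha$, $\alpha\in[0,1]$. It runs an LMS unit for every $\alpha$ and merges the units by exponential weights. Its general bound becomes a bound against a single comparator once that comparator can be moved to neighbouring kernels. Herbster carries this out for two families. For convex combinations of two kernels, the addition to (1) does not depend on $\ell$. For the width of a Gaussian it contains $\ln\ell$ and the logarithm of an auxiliary norm, the *surfeit*. We ask what the best guarantee is when all we know is how many kernels are needed to approximate the family.

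The answer is that $H^2$ in (1) is multiplied by an iteration count. Let $\mathcal E(u)$ bound the entropy of the class at scale $1/u$, and let $\Gamma(\ell)$ be the number of times that $u\mapsto\sqrt{\mathcal E(u)}$ must be applied to bring $\ell$ down to a constant. If $\mathcal E$ is unbounded, regular and of exponent below one (Definition 1), then the minimax loss of the worst class is
$$(1+o(1))\big(\sqrt L+H\sqrt{\Gamma(\ell)}\big)^2$$
for fixed $H$ and all $L\le\ell$.

This has two consequences. First, no such entropy bound gives a guarantee independent of $\ell$, for any algorithm. Second, classes far larger than those of [10] cost very little. For $\mathcal E(u)=u^p$ with $p<1$ the count is doubly logarithmic, although the two-layer network can have polynomial loss. For $p>1$, every algorithm has polynomial loss on some class.

Two questions are not settled here. At $p=1$ our bounds do not match. When $L$ is much larger than $\Gamma(\ell)$, we determine the total loss to first order but not its excess over $L$.

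### 1.1 Related Work

The closest earlier work is [10]. Single-kernel bounds appear in [4, 15], and bounds for a finite list of kernels in [7]. Applying the latter to a net of the class costs a term that grows with the size of the net, and hence with the accuracy that $\ell$ trials demand.

In the statistical setting, Ying and Campbell [16] bound the cost of learning the kernel by an integral of the entropy of the kernel class. That integral converges for $p<1$, so the Rademacher complexity has the same order as for one kernel. Our lower bound shows that online the cost is unbounded throughout this range.

General theories of online regression measure the class of *functions*. The bounds of Rakhlin and Sridharan [14] in terms of the comparator's loss carry factors of $\ln\ell$, which exceed $\Gamma(\ell)$. Attias et al. [2] characterize the noise-free loss, up to a constant factor, by a dimension defined on trees. Doron-Arad, Mehalel and Mossel [6] bound this dimension by an integral of uniform covering numbers, which can be infinite for a single kernel ball. These works do not evaluate the loss for classes of kernels.

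We borrow several ideas. Moving a comparator to another kernel by keeping its coefficients is from [10, Lemma 6]. Splitting a function into a structured part, a part of small norm and a uniformly small part is familiar from regularity lemmas; see Gowers [9]. Our corrections to LMS are a form of online chaining [5, 8]. Assigning each trial to one accuracy level resembles the method of Auer [3].

### 1.2 Preliminaries

A *kernel class* $\mathcal K$ is a set of reproducing kernels on a set $\mathcal X$, each with $k(x,x)\le1$. The Hilbert space of $k$ is $\mathcal H_k$, with norm $\|\cdot\|_k$. We use two standard facts [1]:

- If $k(x,x')=\langle\phi(x),\phi(x')\rangle$, then $\langle w,\phi(\cdot)\rangle$ lies in $\mathcal H_k$ and has norm at most $\|w\|$.
- If $f\in\mathcal H_k$ and $f'\in\mathcal H_{k'}$, then $\|f+f'\|^2_{k+k'}\le\|f\|_k^2+\|f'\|_{k'}^2$.

A *profile* is a continuous, strictly increasing, unbounded function $\mathcal E:[1,\infty)\to[0,\infty)$. The class $\mathcal K$ *obeys* $\mathcal E$ if for every $u\ge1$ there is a net $\mathcal K_u\subseteq\mathcal K$ with $\ln|\mathcal K_u|\le\mathcal E(u)$ such that each $k\in\mathcal K$ is within $1/u$ of a member of $\mathcal K_u$, uniformly on $\mathcal X\times\mathcal X$.

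A data sequence is *$(\ell,L,H)$-admissible* if it has at most $\ell$ trials, its outcomes lie in $[-1,1]$, and there are $k\in\mathcal K$ and $h\in\mathcal H_k$ with
$$\|h\|_k\le H,\qquad \sum_t(y_t-h(x_t))^2\le L .$$
The minimax loss of $\mathcal K$ is the infimum, over algorithms that know $\mathcal K,\ell,L,H$, of the worst total loss on admissible sequences. Its supremum over all classes obeying $\mathcal E$ is denoted $V_{\mathcal E}(\ell,L,H)$. Our algorithms are deterministic. Our minimax lower bounds also hold for the expected loss of randomized algorithms.

**Definition 1.** *A profile is* subcritical *if there is a $u_0\ge4$ such that $\ln\mathcal E(u)/\ln u$ is nonincreasing on $[u_0,\infty)$ and has a value $q\in(0,1)$ at $u_0$. In this case define $u_1,u_2,\ldots$ and $\Gamma$ by*
$$\mathcal E(u_{j+1})=u_j^2,\qquad \Gamma(\ell)=\min\{j\ge0:u_j\ge\ell\}. \tag{2}$$

For $u\ge u_0$ and $c\ge1$, a subcritical profile satisfies
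$$\mathcal E(u)\le u^q,\qquad \mathcal E(u^c)\le\mathcal E(u)^c. \tag{3}$$
In particular $\mathcal E(u_j^2)<u_j^2$. Hence $u_{j+1}$ exists and exceeds $u_j^2$, and $\ln u_j\ge2^j$. A different choice of $u_0$ changes $\Gamma$ by a bounded amount.

## 2 The Minimax Loss

We state the general result and then apply it to particular profiles.

**Theorem 1.** *Let $\mathcal E$ be subcritical and fix $H>0$. As $\ell\to\infty$, uniformly over $L\in[0,\ell]$,*
$$V_{\mathcal E}(\ell,L,H)=(1+o(1))\big(\sqrt L+H\sqrt{\Gamma(\ell)}\big)^2 .$$
*The lower bound is attained by one parameterized kernel $k_\alpha$, $\alpha\in[0,1]$, on a countable pattern space. This kernel does not depend on $\ell$, $L$ or $H$.*

The lower bound is proved in Sect. 3 and the upper bound in Sect. 4. The theorem concerns the worst class with a given profile; a particular class may be easier.

### 2.1 Applications to Specific Profiles

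**Corollary 1.** *Let $c\ge1$ and $p,a\in(0,1)$. The following profiles are subcritical, and $V_{\mathcal E}(\ell,0,1)$ is asymptotic to the quantity shown.*

| $\mathcal E(u)$ | $\Gamma(\ell)$, up to an additive constant |
|---|---|
| $cu^p$ | $\ln\ln\ell\,/\ln(2/p)$ |
| $\exp((\ln u)^a)$ | $\ln\ln\ln\ell\,/\ln(1/a)$ |
| $c(1+\ln u)$ | $\log^*\ell$, the iterated logarithm |

*Proof.* In each case $\ln\mathcal E(u)/\ln u$ is eventually nonincreasing and lies in $(0,1)$. In the first case, (2) is an affine recurrence for $\ln u_j$ with multiplier $2/p$. In the second, it is an affine recurrence for $\ln\ln u_j$ with multiplier $1/a$. In the third, $2^{u_j}\le u_{j+1}$ and $u_{j+1}^3\le2^{u_j^3}$ for large $j$. □

The first row covers kernels whose parameter is a whole function. Suppose the parameter ranges over a Hölder ball of order $s>n$ on $[0,1]^n$, and the kernel is a Lipschitz function of it in the uniform norms. The class then obeys $cu^{n/s}$ for some $c$ [13], so its noise-free loss at norm one is at most $(1+o(1))\ln\ln\ell/\ln(2s/n)$.

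The constant $1/\ln(2/p)$ stays finite up to $p=2$, but the law breaks down earlier.

**Theorem 2.** *Let $\mathcal E(u)=cu^p$ with $c\ge1$. If $p>1$, then $V_{\mathcal E}(\ell,0,1)=\Theta(\ell^{1-1/p})$. If $p=1$, then*
$$(1-o(1))\log_2\ln\ell\le V_{\mathcal E}(\ell,0,1)\le O(\ln\ell).$$

Below the threshold, the two-layer network can be far from optimal.

**Proposition 1.** *Let $0<p<1$. For every large $\ell$ there are a parameterized kernel obeying $u^p$ and an $(\ell,0,1)$-admissible sequence on which K-LMS-NET has loss $\Omega(\ell^{p/(p+2)})$. Here the algorithm uses the outcome range $[-1,1]$ and its noise-free tuning $\eta=1$.*

The proofs of Theorem 2 and Proposition 1 are in Appendix A.

## 3 A Hard Parameterized Kernel

With a known kernel, an adversary can force loss one at the cost of one unit of squared norm. It presents $\nu$ orthogonal patterns with random outcomes $\pm\nu^{-1/2}$. Our kernel lets the adversary spend the same unit repeatedly, on shorter and shorter stages. The outcomes of each stage are stored in the parameter. They affect only entries of the kernel that involve a much longer stage, and these entries are small.

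Fix a subcritical profile. For $i\ge1$ put $\nu_i=\lceil u_i^2\rceil$, and let $U_i=\{\pm\nu_i^{-1/2}\}^{\nu_i}$, a set of unit vectors. Since $u_1>16$ and $u_{i+1}>u_i^2$,
$$\nu_1+\cdots+\nu_r\le1.01\,u_r^2. \tag{4}$$
Fix a binary expansion of each $\alpha\in[0,1]$ and cut it into blocks of lengths $\nu_1,\nu_2,\ldots$. Read block $i$ as the signs of a vector $\mathbf v_i=\mathbf v_i(\alpha)\in U_i$.

A pattern is a tuple $x=(J,i,a,\mathbf b_{i+1},\ldots,\mathbf b_J)$ with $1\le i\le J$, $1\le a\le\nu_i$ and $\mathbf b_r\in U_r$. Its feature vector is
$$\phi_\alpha(x)=\mathbf v_1\otimes\cdots\otimes\mathbf v_{i-1}\otimes\mathbf e_a\otimes\mathbf b_{i+1}\otimes\cdots\otimes\mathbf b_J\ \in\ \mathbb R^{\nu_1}\otimes\cdots\otimes\mathbb R^{\nu_J},$$
where $\mathbf e_a$ is a coordinate vector. The spaces for different $J$ are taken to be orthogonal. Let $k_\alpha(x,x')=\langle\phi_\alpha(x),\phi_\alpha(x')\rangle$, so that $k_\alpha(x,x)=1$.

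**Lemma 1.** *The class $\{k_\alpha:\alpha\in[0,1]\}$ obeys $\mathcal E$.*

*Proof.* If $J\ne J'$ or $i=i'$, then $k_\alpha(x,x')$ does not depend on $\alpha$. If $J=J'$ and $i<i'$, then
$$k_\alpha(x,x')=\langle\mathbf e_a,\mathbf v_i\rangle\,\langle\mathbf b_{i'},\mathbf e_{a'}\rangle\prod_{i<r<i'}\langle\mathbf b_r,\mathbf v_r\rangle\prod_{r>i'}\langle\mathbf b_r,\mathbf b'_r\rangle .$$
This depends only on the first $i'-1$ blocks of $\alpha$. Its absolute value is at most $(\nu_i\nu_{i'})^{-1/2}\le1/(2u_{i'})$. So two parameters that share their first $r$ blocks give kernels within $1/u_{r+2}$ of each other.

Given $u\ge1$, take the least $r\ge0$ with $u\le u_{r+2}$, and choose one kernel for each value of the first $r$ blocks. If $r=0$, this net has one member. Otherwise $u>u_{r+1}$, and by (4) the logarithm of its size is at most $u_r^2=\mathcal E(u_{r+1})\le\mathcal E(u)$. □

**Theorem 3.** *Let $J=\Gamma(\ell)-3$ and $I=\max(1,\Gamma(H+\sqrt L))$, and suppose $D=J-I+1\ge1$. For the class $\{k_\alpha\}$, every algorithm has loss at least $(\sqrt L+H\sqrt D)^2$ on some $(\ell,L,H)$-admissible sequence. In particular, the bound is $\Gamma(\ell)-3$ when $L=0$ and $H=1$.*

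*Proof.* Draw $\alpha$ uniformly and put $A=H+\sqrt{L/D}$. Run the stages $i=J,J-1,\ldots,I$ in this order. In stage $i$, for $a=1,\ldots,\nu_i$, present
$$x=(J,i,a,\mathbf v_{i+1},\ldots,\mathbf v_J),\qquad y=A\langle\mathbf v_i,\mathbf e_a\rangle .$$
There are at most $1.01u_J^2<u_{J+2}<\ell$ trials, and $|y|\le A/u_I\le1$.

Each outcome has a fair sign, independent of the current pattern and of all earlier trials. Any prediction therefore has expected loss at least $y^2=A^2/\nu_i$. The expected total is at least $DA^2=(\sqrt L+H\sqrt D)^2$.

The function $h=H\langle\mathbf v_1\otimes\cdots\otimes\mathbf v_J,\phi_\alpha(\cdot)\rangle$ has norm at most $H$, and its value on the displayed pattern is $H\langle\mathbf v_i,\mathbf e_a\rangle$. Its total loss is $D(A-H)^2=L$, so every sequence generated is admissible. □

*Proof (of the lower bound in Theorem 1).* If $L\le\Gamma(\ell)^2$, then $I=o(\Gamma(\ell))$ because $\ln u_j\ge2^j$, and Theorem 3 applies. If $\Gamma(\ell)^2<L\le\ell$, present one pattern $\ell$ times with independent random outcomes $\pm\sqrt{L/\ell}$. The zero function has loss $L$. Every algorithm has expected loss at least $L$, which in this range is $(1-o(1))(\sqrt L+H\sqrt{\Gamma(\ell)})^2$. □

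## 4 A Matching Multilayer Network

The following theorem implies the upper bound in Theorem 1.

**Theorem 4.** *Let $\mathcal E$ be subcritical and let $H,\epsilon>0$. There is a constant $C=C(\mathcal E,H,\epsilon)$ such that, for all $\ell\ge1$ and $L\ge0$,*
$$V_{\mathcal E}(\ell,L,H)\le(1+\epsilon)\big(\sqrt L+H\sqrt{\Gamma(\ell)}\big)^2+C\ln^3(\Gamma(\ell)+2).$$

We first outline the argument. If the outcome is known to within $\sigma$, exponential weights can merge $N$ units at a cost of order $\sigma^2\ln N$. A layer that has located the outcome to within $1/u_j$ thus lets the next layer use a net of entropy about $u_j^2$, that is, of resolution $1/u_{j+1}$.

To obtain (2), this next layer must in turn reach accuracy about $1/u_{j+1}$. The difficulty is that changing the kernel by $1/u$ can move a function of norm one by $1/\sqrt u$. The error is of order $1/u$ only when the coefficients of the function have a small sum. At each layer we therefore split the comparator into a part with a small coefficient sum, a uniformly negligible part, and a middle part. The middle part is learned by a less efficient method. This is affordable because the middle parts of all layers together have little squared norm.

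### 4.1 Moving a Comparator Between Kernels

Fix a kernel $k$ and the whole pattern sequence. The objects of this subsection are used only in the analysis. Write $|f|_\infty=\max_t|f(x_t)|$. For $M>0$, let $f_{[M]}$ be the projection of $f\in\mathcal H_k$ onto the compact convex set
$$C_M=\Big\{\sum_t\mu_tk(x_t,\cdot):\sum_t|\mu_t|\le M\Big\}.$$

**Lemma 2.** *Let $f\in\mathcal H_k$, and let the kernel $k'$ be within $1/u$ of $k$.*

1. *$\|f_{[M]}\|_k\le\|f\|_k$ and $|f-f_{[M]}|_\infty\le\|f\|_k^2/(4M)$.*
2. *If $M\le M'$, then $\|f_{[M']}-f_{[M]}\|_k^2\le\|f-f_{[M]}\|_k^2-\|f-f_{[M']}\|_k^2$.*
3. *If $f\in C_M$, there is an $f'\in\mathcal H_{k'}$ with $|f-f'|_\infty\le M/u$ and $\|f'\|_{k'}^2\le\|f\|_k^2+M^2/u$.*
4. *For any $f$, there is an $f'\in\mathcal H_{k'}$ with $|f-f'|_\infty\le2\|f\|_k/\sqrt u$ and $\|f'\|_{k'}^2\le2\|f\|_k^2$.*

*Proof.* The projection $P=f_{[M]}$ satisfies $\langle f-P,g-P\rangle\le0$ for all $g\in C_M$. Taking $g=0$ gives $\|P\|_k\le\|f\|_k$. Taking $g=\pm Mk(x_t,\cdot)$ gives
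$$M|f(x_t)-P(x_t)|\le\langle f-P,P\rangle\le\|f\|_k^2/4 .$$
For part 2, use the projection inequality for $f_{[M']}$ with $g=f_{[M]}$, and expand $\|f-f_{[M]}\|_k^2$.

For part 3, write $f=\sum_t\mu_tk(x_t,\cdot)$ with $\sum_t|\mu_t|\le M$, and let $f'=\sum_t\mu_tk'(x_t,\cdot)$. Each value changes by at most $M/u$. The squared norm $\sum_{s,t}\mu_s\mu_tk(x_s,x_t)$ changes by at most $M^2/u$.

Part 4 is trivial for $f=0$. Otherwise apply part 3 to $f_{[M]}$ with $M=\|f\|_k\sqrt u$, and use part 1. □

### 4.2 LMS Units with Corrections

A *link* has three parameters: a finite set $\mathcal N$ of kernels with $\kappa(x,x)\le2$, a bound $B>0$, and a rate $\lambda>0$. It keeps a function $w_\kappa\in\mathcal H_\kappa$, initially zero, for each $\kappa\in\mathcal N$. On trial $t$ it acts as follows.

- It projects each $w_\kappa$ onto the set $\{w:|w(x_t)|\le B\}$ and puts $o_{\kappa,t}=w_\kappa(x_t)$.
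- It outputs the average $o_t$ of the $o_{\kappa,t}$ under weights proportional to $\exp(2\lambda B^{-2}\sum_{s<t}e_so_{\kappa,s})$.
- It receives a real number $e_t$ and adds $\lambda e_t\kappa(x_t,\cdot)$ to each $w_\kappa$.

Call $f$ *feasible* for the link if $f\in\mathcal H_\kappa$ for some $\kappa\in\mathcal N$ and $|f|_\infty\le B$.

**Lemma 3.** *For every feasible $f$ and all real $e_t$,*
$$\sum_te_t(f(x_t)-o_t)\le\frac{\|f\|_\kappa^2+B^2\ln|\mathcal N|}{2\lambda}+2\lambda\sum_te_t^2 .$$

*Proof.* The projection does not increase $\|w_\kappa-f\|_\kappa^2$. The update lowers it by at least $2\lambda e_t(f(x_t)-o_{\kappa,t})-2\lambda^2e_t^2$. Hence
$$\sum_te_t(f(x_t)-o_{\kappa,t})\le\frac{\|f\|_\kappa^2}{2\lambda}+\lambda\sum_te_t^2 .$$
Put $\omega=2\lambda/B^2$. Hoeffding's lemma [11] states that $\ln\mathbb E e^{sZ}\le s\mathbb EZ+s^2B^2/2$ when $|Z|\le B$. So the logarithm of the total weight grows by at most $\omega e_to_t+\omega^2B^2e_t^2/2$ on trial $t$. Comparing the total weight with the weight of $\kappa$ gives
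$$\sum_te_t(o_{\kappa,t}-o_t)\le\frac{B^2\ln|\mathcal N|}{2\lambda}+\lambda\sum_te_t^2 .$$
Add the two inequalities. □

A *unit* consists of a function $w\in\mathcal H_{k'}$ for some $k'\in\mathcal K$, initially zero, and $Q\ge0$ links with parameters $(\mathcal N_i,B_i,\lambda)$. It predicts $w(x_t)$ plus the sum of the outputs of its links. Its error $e_t$ is $y_t$ minus this prediction. It passes $e_t$ to every link and adds $\eta e_tk'(x_t,\cdot)$ to $w$. For $Q=0$ this is kernel LMS with rate $\eta$, and the next lemma is the bound of [4].

**Lemma 4.** *Let $\eta>0$ and $\eta+4Q\lambda<1$. Let $f_0\in\mathcal H_{k'}$, let $f_i$ be feasible for link $i$, and put $\xi_t=y_t-\sum_{i=0}^Qf_i(x_t)$. Then*
$$\sum_te_t^2\le\frac{\sum_t\xi_t^2}{1-\eta-4Q\lambda}+\frac{\|f_0\|_{k'}^2}{\eta}+\frac R\lambda,\qquad R=\sum_{i=1}^Q\big(\|f_i\|^2+B_i^2\ln|\mathcal N_i|\big).$$

*Proof.* Telescoping $\|w-f_0\|_{k'}^2$ gives
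$$2\sum_te_t(f_0(x_t)-w_t(x_t))\le\frac{\|f_0\|_{k'}^2}\eta+\eta\sum_te_t^2 .$$
Adding twice the inequality of Lemma 3 for each link yields
$$2\sum_te_t(e_t-\xi_t)\le\frac{\|f_0\|_{k'}^2}\eta+\frac R\lambda+(\eta+4Q\lambda)\sum_te_t^2 .$$
Now use $2e_t\xi_t\le\gamma e_t^2+\xi_t^2/\gamma$ with $\gamma=1-\eta-4Q\lambda$. □

### 4.3 The Cascade

Write $\operatorname{clip}(z;c,r)$ for the point of $[c-r,c+r]$ nearest to $z$. Each layer of Algorithm 1 is a network in the style of [10]. It uses two radii. The outer radius $\sigma_j$ limits the outcomes on which it is trained, and the inner radius $\theta_j$ limits how far it may move the prediction.

> **Parameters:** Layers $j=j_0,\ldots,d$. Layer $j$ has $N_j$ units and radii $0<\theta_j\le\sigma_j$, with $\theta_{j_0}=\sigma_{j_0}=1$.
>
> **Initialization:** Every unit has weight one.
>
> **Predict:** Receive $x$ and set $\bar y_{j_0-1}=0$. For $j=j_0,\ldots,d$:
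> - clip the prediction of each unit of layer $j$ to $[\bar y_{j-1}-\sigma_j,\bar y_{j-1}+\sigma_j]$;
> - let $z_j$ be the weighted average of the clipped predictions;
> - set $\bar y_j=\operatorname{clip}(z_j;\bar y_{j-1},\theta_j)$.
>
> Output $\hat y=\bar y_d$.
>
> **Update:** Receive $y$. The *owner* of the trial is the largest $j$ with
> $$|y-\bar y_{j-1}|\le\sigma_j\quad\text{and}\quad|y-\bar y_j|\le|y-z_j|. \tag{5}$$
> Each unit of the owner is updated with its own unclipped error. Its weight is multiplied by $\exp(-(y-z)^2/(8\sigma_j^2))$, where $z$ is its clipped prediction. All other layers keep the state they had before the trial.

**Algorithm 1:** The cascade

Let $T_j$ be the set of trials owned by layer $j$, and let $E_j$ be the sum of $(y-z_j)^2$ over $T_j$. The units of layer $j$ run exactly as they would on the subsequence $T_j$ alone.

**Lemma 5.** *Every trial has an owner, and the following hold.*

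1. *$E_j$ is at most the loss on $T_j$ of any unit of layer $j$, plus $8\sigma_j^2\ln N_j$.*
2. *If $j<d$, then $|T_j|\,\theta_{j+1}^2\le E_j$.*
3. *On $T_j$ we have $|y-\hat y|\le P_j|y-z_j|$, where $P_d=1$ and, for $j<d$,*
$$P_j=\min\Big\{\prod_{i>j}\Big(1+\frac{\theta_i}{\sigma_i}\Big),\ 1+\sum_{i>j}\frac{\theta_i}{\theta_{j+1}}\Big\}.$$

*Proof.* Put $a_i=|y-\bar y_i|$ and $b_i=|y-z_i|$. The point $\bar y_i$ lies between $\bar y_{i-1}$ and $z_i$, within $\theta_i$ of the former. Hence
$$a_i\le\max(a_{i-1},b_i),\qquad a_i\le a_{i-1}+\theta_i. \tag{6}$$
If $a_{i-1}\le\theta_i$, then $y$ lies in the interval to which $z_i$ is clipped. In that case $a_i\le b_i$ and layer $i$ satisfies (5). This applies to $i=j_0$, so an owner exists.

Part 1 is the argument of [12]. On $T_j$, the outcome and the clipped predictions lie in an interval of length $2\sigma_j$, where $z\mapsto\exp(-(y-z)^2/(8\sigma_j^2))$ is concave. By Jensen's inequality the final total weight is at most $N_j\exp(-E_j/(8\sigma_j^2))$. Compare this with the weight of one unit, noting that clipping does not increase its loss on $T_j$.

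Now let $j<d$ own the trial. Layer $j+1$ fails (5), so $b_j\ge a_j>\theta_{j+1}$. This proves part 2. Together with $a_d\le a_j+\sum_{i>j}\theta_i$, it also gives the second bound in part 3.

Finally, each $i>j$ has $a_{i-1}>\sigma_i$ or $a_i>b_i$. By (6), the first alternative gives $a_i\le(1+\theta_i/\sigma_i)a_{i-1}$ and the second gives $a_i\le a_{i-1}$. Multiplying these inequalities proves the first bound in part 3. □

### 4.4 Tuning the Cascade

*Proof (of Theorem 4).* We take $\epsilon<1/4$ and obtain a leading factor $1+O(\epsilon)$, which suffices. Implied constants depend only on $\mathcal E$, $H$ and $\epsilon$, except that the one in this leading factor is absolute.

**Scales.** For $j\ge1$ put
$$m_j=u_j^{1+1/j},\qquad s_j=u_j^{1/j^3}.$$
Since $\ln s_j\ge2^j/j^3$, the series $\sum_js_j^{-c}$ converges for every $c>0$. Choose $j_0\ge5$ so that $\prod_{j\ge j_0}(1+1/s_j)\le1+\epsilon$ and, for all $j\ge j_0$,
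$$s_j\ge\max(u_0,4H/\epsilon),\qquad s_j^2/m_j\le\epsilon .$$
Let $d=\Gamma(\ell)$. If $d<j_0$, then predicting zero costs at most $\ell\le u_{j_0}$, a constant. Assume therefore that $d\ge j_0$.

Layer $j$ has one unit for each kernel in $\mathcal K_{m_j}$. For $j>j_0$ its radii are
$$\theta_j=s_{j-1}^2/m_{j-1},\qquad\sigma_j=s_{j-1}^3/m_{j-1}.$$
Thus $P_j\le1+\epsilon$ for every $j$. For $j>j_0$ we have $2(j-1)^2\ge7j$, so (2) and (3) give
$$\mathcal E(m_j)\le u_{j-1}^{2+2/j}=m_{j-1}^2\,u_{j-1}^{-2/(j(j-1))}\le m_{j-1}^2\,s_{j-1}^{-7}.$$
The total cost of merging is therefore
$$\sum_j8\sigma_j^2\ln N_j\le8\mathcal E(m_{j_0})+8\sum_{j\ge j_0}s_j^{-1}=O(1). \tag{7}$$

**Units.** Let $Q=O(\ln d)$ be the least integer with $q^{-Q/2}\ge2d^3$. Every unit has $Q$ links, and the rates are
$$\lambda=\frac{\epsilon}{4Q},\qquad\eta=(1-2\epsilon)\eta_*,\qquad\text{where }\eta_*=\frac{H\sqrt d}{\sqrt L+H\sqrt d}.$$
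Within layer $j$ define $r_0=s_j$ and $r_i=r_{i-1}^{1/\sqrt q}$, so that $r_Q\ge u_j^2\ge m_j$. Link $i$ uses
$$B_i=4H/r_{i-1},\qquad\mathcal N_i=\{k'+k'':k'\in\mathcal K_{r_i^2},\ k''\in\mathcal K_{r_{i-1}^2}\}.$$
By (3), $\ln|\mathcal N_i|\le2r_i^{2q}=2r_{i-1}^{2\sqrt q}$. Since $q<1$,
$$B_i^2\ln|\mathcal N_i|\le32H^2s_j^{-2(1-\sqrt q)}. \tag{8}$$

**The comparator at layer $j$.** Let $h\in\mathcal H_k$ witness admissibility. Write
$$h=h_{[Hs_j]}+g_j+(h-h_{[Hm_j]}),\qquad g_j=h_{[Hm_j]}-h_{[Hs_j]}.$$
By parts 1 and 2 of Lemma 2,
$$|h-h_{[Hm_j]}|_\infty\le\frac H{4m_j},\qquad|g_j|_\infty\le\frac H{2s_j},\qquad\|g_j\|_k\le H.$$
Select the unit whose kernel $k'\in\mathcal K_{m_j}$ is within $1/m_j$ of $k$. Part 3 of Lemma 2 gives $f_0\in\mathcal H_{k'}$ with
$$|f_0-h_{[Hs_j]}|_\infty\le Hs_j/m_j,\qquad\|f_0\|_{k'}^2\le(1+\epsilon)H^2 .$$

Put $g^{(0)}=0$. For $1\le i\le Q$, use part 4 of Lemma 2 to move $g_j$ to a kernel of $\mathcal K_{r_i^2}$, and call the result $g^{(i)}$. Then $|g_j-g^{(i)}|_\infty\le2H/r_i$ for $0\le i\le Q$. Hence $f_i=g^{(i)}-g^{(i-1)}$ is feasible for link $i$, and the bound for sums of kernels gives $\|f_i\|^2\le4\|g_j\|_k^2$. Adding the three approximation errors,
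$$\Big|h-\sum_{i=0}^Qf_i\Big|_\infty\le\frac H{4m_j}+\frac{Hs_j}{m_j}+\frac{2H}{m_j}\le\rho_j,\qquad\text{where }\rho_j=\frac{4Hs_j}{m_j}.$$

**The loss of layer $j$.** Let $L_j$ be the loss of $h$ on $T_j$, so that $\sum_jL_j\le L$. Apply Lemma 4 to the selected unit on $T_j$, and write $R_j$ for its quantity $R$. We have
$$\sum_{t\in T_j}\xi_t^2\le\Big(\sqrt{L_j}+\rho_j\sqrt{|T_j|}\Big)^2,\qquad1-\eta-4Q\lambda=(1-2\epsilon)(1-\eta_*)+\epsilon .$$
The inequality $(a+b)^2/(c+c')\le a^2/c+b^2/c'$ and part 1 of Lemma 5 give
$$E_j\le\frac1{1-2\epsilon}\Big(\frac{L_j}{1-\eta_*}+\frac{(1+\epsilon)H^2}{\eta_*}\Big)+\frac{\rho_j^2|T_j|}\epsilon+\frac{R_j}\lambda+8\sigma_j^2\ln N_j . \tag{9}$$
The term containing $L_j$ is absent when $L=0$.

For $j<d$, part 2 of Lemma 5 gives $\rho_j^2|T_j|\le16H^2E_j/s_j^2\le\epsilon^2E_j$. For the last layer, $|T_d|\le u_d$ and $s_d^4\le u_d\le m_d$ give $\rho_d^2|T_d|\le16H^2/s_d^2\le\epsilon^2$.

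**The middle parts.** Let $K=\lceil\log_2(2d^3)\rceil$. If $j+K\le d$, then
$$\ln s_{j+K}\ge2^Kd^{-3}\ln u_j\ge\ln m_j .$$
So, as $j$ runs through one residue class modulo $K$, the intervals $[s_j,m_j]$ have disjoint interiors. The function $M\mapsto\|h-h_{[M]}\|_k^2$ is nonincreasing and takes values in $[0,H^2]$. By part 2 of Lemma 2, the sum of $\|g_j\|_k^2$ over each residue class is at most $H^2$. With (8) this yields
$$\sum_j\frac{R_j}\lambda\le\frac{4Q^2}\epsilon\Big(4KH^2+32H^2\sum_{j\ge j_0}s_j^{-2(1-\sqrt q)}\Big)=O(\ln^3d). \tag{10}$$

**Summation.** There are at most $d$ layers, and $L/(1-\eta_*)+dH^2/\eta_*=(\sqrt L+H\sqrt d)^2$. Summing (9) and using (7) and (10),
$$(1-\epsilon)\sum_jE_j\le\frac{1+\epsilon}{1-2\epsilon}\big(\sqrt L+H\sqrt d\big)^2+O(\ln^3d).$$
By part 3 of Lemma 5, the loss of the cascade is at most $(1+\epsilon)^2\sum_jE_j$. □

## A Additional Proofs

*Proof (of Theorem 2).* For the upper bounds, run the cascade with $j_0=1$, $d=\max(1,\lceil p^{-1}\log_4\ell\rceil)$ and $\theta_j=\sigma_j=2^{1-j}$. Layer $j$ has one unit for each kernel of $\mathcal K_{4^{j+2}}$, with $Q=0$ and $\eta=1/2$.

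By part 4 of Lemma 2, the space of one of these kernels contains a function of squared norm at most $2$ that is within $2^{-j-1}$ of every outcome. Lemmas 4 and 5 give
$$E_j\le\tfrac12\,4^{-j}|T_j|+4+32c\,4^{-j}4^{p(j+2)} .$$
For $j<d$ the first term is at most $E_j/2$, so $E_j=O(4^{(p-1)j})$. For $j=d$ the first term is at most $\ell^{1-1/p}$. Since $P_j\le3$, the total loss is
$$O\Big(\ell^{1-1/p}+\sum_{j\le d}4^{(p-1)j}\Big).$$
This is $O(\ell^{1-1/p})$ for $p>1$ and $O(\ln\ell)$ for $p=1$.

For the lower bound with $p>1$, let $\mathcal X=\{1,\ldots,\ell\}$ and $a^2=\ell^{-1/p}/2$. Take the kernels $f(x)f(x')$ for all $f\in\{\pm a\}^{\mathcal X}$. Any two are within $\ell^{-1/p}$, so one kernel is a net when $u\le\ell^{1/p}$. For larger $u$ the whole class has entropy at most $\ell\ln2\le u^p$. Each $f$ has norm at most one in its own space. Presenting every pattern once, with outcomes given by a uniformly random $f$, forces expected loss at least $\ell a^2=\ell^{1-1/p}/2$.

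For the lower bound with $p=1$, note that a class obeying $cu^{p'}$ with $p'<1$ also obeys $cu$. Apply Corollary 1 and let $p'$ tend to one. □

*Proof (of Proposition 1).* With the stated tuning, K-LMS-NET averages over $\alpha\in[0,1]$ the predictions of LMS units of rate one, clipped to $[-1,1]$. After $t$ trials, a unit with cumulative loss $\Lambda$ has weight $\max(e^{-\Lambda/8},e^{-t/2})$.

Let $n\ge1$, $\delta=n^{-1/p}$ and $\mathcal X=\{0,1,\ldots,n\}$. Let $b_1,\ldots,b_n\in\{0,1\}$ be the first binary digits of $\alpha$. Define
$$\phi_\alpha(0)=1,\qquad\phi_\alpha(i)=\delta b_i\quad(1\le i\le n),\qquad k_\alpha(x,x')=\phi_\alpha(x)\phi_\alpha(x').$$
There are $2^n$ kernels and any two are within $\delta$, so the class obeys $u^p$.

Present the example $(0,1)$. Then, for each $i=1,\ldots,n$, present the pair of examples $(i,0),(0,1)$ a total of $\lfloor\delta^{-2}\rfloor$ times. For $\alpha=0$, the function $\phi_0$ has norm one and zero loss.

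Each unit predicts $w\phi_\alpha(x)$ for a scalar $w$, and every example $(0,1)$ resets $w$ to one. On each pair for $i$, the unit first predicts $\delta b_i$, and its loss on the pair is $b_i(\delta^2+\delta^4)$. All predictions lie in $[0,1]$ and each trial costs a unit at most one. So neither the clipping nor the floor on the weights has any effect.

The cumulative loss of a unit is thus $1+\sum_ic_ib_i$, where the $c_i\in[0,2]$ do not depend on $\alpha$. Under the normalized weights the digits remain independent, and $b_i=1$ has probability at least $1/(1+e^{1/4})>0.4$. The network therefore predicts at least $0.4\delta$ on every example $(i,0)$. Its total loss is at least
$$0.16\,n\delta^2\lfloor\delta^{-2}\rfloor\ge0.08\,n .$$
The sequence has at most $1+2n^{1+2/p}$ trials, so we may take $n=\Omega(\ell^{p/(p+2)})$. □
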